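# Certification of Tree Approximations to Intractable Pairwise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured mean field methods replace an intractable undirected model $P$ by a tractable model $Q$ without saying how far apart the two are. We study the complexity of computing their total variation distance when $P$ is an arbitrary pairwise model. If $Q$ has bounded treewidth and its low-order marginals are bounded away from zero, we give a deterministic constant-factor approximation. Whether the constant can be lowered to $1+\varepsilon$ is decided by a sharp threshold. Let $P$ be any Ising model, and let $Q$ be an Ising model on a forest of degree $\Delta$, with couplings at most $\beta$ and bounded fields. A polynomial-time randomized approximation scheme exists when $(\Delta-1)\tanh^2\beta<1$. None exists when $(\Delta-1)\tanh^2\beta>1$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Below the threshold, any $Q$ that has constant overlap with $P$ also lets us sample from $P$ and approximate its partition function.

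## 1 Introduction

Structured mean field (Saul and Jordan 1996) fits a tractable distribution $Q$, usually on a forest, to a distribution $P$ known only up to its partition function. The objective determines the error only up to that unknown constant, so the fit has to be judged by other means. Salimans and Knowles (2013) use the variance of $\log(P/Q)$ under $Q$, and Yao et al. (2018) examine the tail of the importance weights. Huggins et al. (2020) derive error bounds from a moment of those weights, which must itself be estimated. Any diagnostic computed under $Q$ faces the same danger: most of the mass of $P$ may lie in a mode that $Q$ almost never visits.

The complexity of approximating the total variation distance to relative error has been studied in a separate line of work, begun by Bhattacharyya et al. (2023). Approximation schemes are known for product distributions (Feng et al. 2023), Bayesian networks on a common graph of small treewidth (Bhattacharyya et al. 2024), and probabilistic circuits with a common structure (Bhattacharyya et al. 2026). For spin systems, Feng et al. (2025) reduce the problem to sampling and approximate counting in the two models, and Li and Yang (2026) give deterministic algorithms. For two general Ising models the problem is hard (Bhattacharyya et al. 2025). The closest result with one intractable model is a scheme for the distance between a Bayesian network and the uniform distribution (Bhattacharyya et al. 2024), which relies on the network being normalized. To our knowledge, the case that arises in variational inference, a tractable $Q$ against an arbitrary unnormalized $P$, has been open even for product distributions $Q$.

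We resolve this case for pairwise models with three results. First, a pairwise model cannot hide a mode from a nondegenerate $Q$ of bounded treewidth without raising the variance of $\log(P/Q)$. This variance determines the distance up to a constant factor, at every temperature (Proposition 4). Second, for Ising models with $Q$ on a forest below the threshold of Kesten and Stigum (1966), the distance can be approximated to any fixed relative error in polynomial time (Proposition 7). Third, above that threshold the same task is NP-hard (Proposition 8). Exact inference in $Q$ takes linear time on both sides of the threshold, and the two algorithms place no restriction on the graph of $P$ or the size of its parameters.

Several ingredients have precedents. The first result rests on a version of the moment inequality of Bonami (1970) for decomposable models. The second uses the decoupling argument of Costello et al. (2006) to prove an anticoncentration bound in the spirit of Meka et al. (2016). It then treats outlying eigenvalues in the manner of Koehler et al. (2022), and uses the Gaussian smoothing of Bauerschmidt and Bodineau (2019). The third belongs to the family of reductions from maximum cut through two-phase gadgets (Sly 2010, Galanis et al. 2024). Its new feature is that the gadgets are undetectable under $Q$ and become active only in a second mode. The Kesten–Stigum threshold is also known to govern the relaxation of Glauber dynamics on trees (Berger et al. 2005).

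Section 2 fixes notation and states the results that we quote. Section 3 contains the algorithms and the hardness proof. Section 4 explains why the assumptions on $P$ and $Q$ are needed, and Section 5 concludes.

## 2 Background

### 2.1 Pairwise and decomposable models

Let $\mathcal X$ be a finite set and $n\ge2$. A *pairwise model* on $\mathcal X^n$ has the form

$$P(x)\propto\exp\Big\{\sum_i\psi_i(x_i)+\sum_{i<j}\psi_{ij}(x_i,x_j)\Big\}$$

with real-valued potentials. It is an *Ising model* if $\mathcal X=\{\pm1\}$. We then write the exponent as $\sum_i a_ix_i+\sum_{i<j}J_{ij}x_ix_j$, with *fields* $a_i$ and *couplings* $J_{ij}$. Its *width* is $\max_i(|a_i|+\sum_j|J_{ij}|)$.

The approximation $Q$ is given in *decomposable* form,

$$Q(x)=\prod_i Q(x_i\mid x_{\mathrm{pa}(i)}).\tag{1}$$

Here $\mathrm{pa}(i)\subseteq\{1,\dots,i-1\}$, and every nonempty $\mathrm{pa}(i)$ is contained in $F_j=\mathrm{pa}(j)\cup\{j\}$ for some $j<i$. Every model of treewidth $t$ has this form with $|F_i|\le t+1$. Summing out $x_n,x_{n-1},\dots$ in turn shows that any normalized product of nonnegative functions of the $x_{F_i}$ has the form (1). In particular, conditioning on some of the variables preserves it.

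**Definition 1** *A decomposable $Q$ is $b$-balanced if, for all $i$ and $j$, every assignment to $F_i\cup F_j$ has probability at least $b$.*

We write $\mathcal T(\Delta,\beta,H)$ for the family of Ising models on forests of maximum degree at most $\Delta$ with $|J_{ij}|\le\beta$ and $|a_i|\le H$. Throughout, $\Delta\ge2$, $\beta\ge0$ and $H>0$ are fixed rationals. In this family, each value of a spin has conditional probability at least $b_0=1/(1+e^{2H+2\Delta\beta})$ given all the others. Its members are therefore $b_0^4$-balanced.

### 2.2 Correlations on a forest

The joint law of two vertices of a forest is obtained by multiplying conditionals along the path between them, as in the structured mean field computations of Bouchard-Côté and Jordan (2009). For an Ising model rooted at $i$, a vertex $j$ with parent $p$ satisfies $\mathbb E[x_j\mid x_p]=\tanh(J_{pj}x_p+u_j)$, where

$$u_j=a_j+\sum_{c\text{ child of }j}\operatorname{artanh}(\tanh J_{jc}\tanh u_c).$$

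This conditional mean is affine in $x_p$, with slope

$$\frac{\sinh 2J_{pj}}{\cosh 2J_{pj}+\cosh 2u_j}.\tag{2}$$

Hence $\operatorname{Cov}(x_i,x_j)$ is $\operatorname{Var}(x_i)$ times the product of the slopes along the path. Whatever the fields, each slope is at most $\tanh|J_{pj}|$ in absolute value.

### 2.3 Approximation schemes

Our goal is to compute $\mathrm{TV}=\frac12\sum_x|P(x)-Q(x)|$ from the parameters of $P$ and $Q$. We call $1-\mathrm{TV}=\sum_x\min\{P(x),Q(x)\}$ the *overlap*. It is at least $\frac12e^{-\mathrm{KL}(Q\|P)}$ (Bretagnolle and Huber 1979).

An *$\varepsilon$-approximation* is an output that lies within a factor $1\pm\varepsilon$ of its target with probability at least $3/4$. A *polynomial-time randomized approximation scheme* returns one in polynomial time for each fixed $\varepsilon$. Running times count operations on real numbers. When weights are stored as logarithms, polynomially many bits suffice for all of them.

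### 2.4 Three inequalities

If $S_0,\dots,S_n$ is a martingale and $p\ge2$, then (Rio 2009)

$$\|S_n\|_p^2\le\|S_0\|_p^2+(p-1)\sum_i\|S_i-S_{i-1}\|_p^2.\tag{3}$$

Call a random vector $u$ *lazy* if its coordinates are independent and equal $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. The concentration function inequality of Esseen (1968) gives an absolute constant $C_0\ge1$ such that, for every real vector $a$,

$$\Pr(|a\cdot u|\le1)\le C_0\,T(a)^{-1/2},\qquad T(a)=\sum_i\min\{1,a_i^2\}.\tag{4}$$

Finally, let $Y$ have density $e^{-U}$ with $\nabla^2U\succeq I/c$. It satisfies a logarithmic Sobolev inequality (Bakry and Émery 1985), which implies that for every polynomial $f$ (Bobkov and Götze 1999),

$$\mathbb E\,e^{f(Y)-\mathbb Ef(Y)}\le\mathbb E\,e^{c|\nabla f(Y)|^2}.\tag{5}$$

## 3 The total variation error

The accuracy to which the error can be computed depends on the following property of the approximating family.

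**Definition 2** *Let $\theta=\tanh\beta$ and $d=\Delta-1$. The family $\mathcal T(\Delta,\beta,H)$ is subcritical if $d\theta^2<1$ and supercritical if $d\theta^2>1$.*

In statements about such a family, constants may depend on $\Delta$, $\beta$ and $H$, but never on $P$ or $n$.

### 3.1 Subcritical and supercritical families

Naive mean field ($\beta=0$) is subcritical. So are collections of chains ($\Delta=2$), at every temperature. Forests of degree three become supercritical at $\beta=\operatorname{artanh}(1/\sqrt2)\approx0.88$. The subcritical region is strictly larger than the uniqueness region $d\theta<1$ whenever $\Delta\ge3$.

We use subcriticality only through a covariance bound that holds for all fields. Root each tree at a leaf, so that every vertex has at most $d$ children. Let $\Pi_{ip}=1$ if $p$ is the parent of $i$, and $\Pi_{ip}=0$ otherwise. The matrix $\Pi^\top\Pi$ is diagonal with entries at most $d$, so $\Lambda=\sum_{r\ge0}\theta^r\Pi^r$ has norm at most $(1-\theta\sqrt d)^{-1}$. If $i$ and $j$ lie in the same tree, their lowest common ancestor contributes $\theta^{\mathrm{dist}(i,j)}$ to $(\Lambda\Lambda^\top)_{ij}$. By (2), $\Lambda\Lambda^\top$ dominates the covariance matrix entrywise in absolute value. Thus, for arbitrary fields,

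$$\operatorname{Cov}(x)\preceq\chi I,\qquad\chi=(1-\theta\sqrt d)^{-2}.\tag{6}$$

### 3.2 The variance of the log ratio

In this subsection $P$ is any pairwise model and $Q$ is any $b$-balanced decomposable model. Norms and expectations are taken under $Q$. Call a function *local* if it is a sum of functions of the $x_{F_i}$, and *bilocal* if it is a sum of functions of the $x_{F_i\cup F_j}$.

**Proposition 3** *For $p\ge2$, every local $\ell$ and every bilocal $f$ satisfy*

$$\|\ell\|_p^2\le\frac{p-1}{b}\|\ell\|_2^2,\qquad\|f\|_p\le\frac{p-1}{b}\|f\|_2.$$

*Proof.* Among $F_1,\dots,F_i$, only $F_i$ contains $i$. Averaging over $x_i$ replaces $F_i$ by $\mathrm{pa}(i)$, which is empty or lies in an earlier $F_j$. By downward induction, the conditional expectation of a local or bilocal function given $x_1,\dots,x_i$ is a function of the same type built from $F_1,\dots,F_i$. The $i$th martingale increment $D_i$ is therefore a function of $x_{F_i}$ in the local case. In the bilocal case it is a sum over $j$ of functions of $x_{F_i\cup F_j}$.

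In the local case $\|D_i\|_\infty^2\le\|D_i\|_2^2/b$, and the first claim follows from (3) and the orthogonality of the increments. This argument requires only that each assignment to each $F_j$ have probability zero or at least $b$. It therefore also applies to $Q(\,\cdot\mid x_{F_i}=a)$.

In the bilocal case, $D_i$ is local once $x_{F_i}=a$ is fixed. For every $a$,

$$\mathbb E\big[|D_i|^p\mid x_{F_i}=a\big]^{2/p}\le\frac{p-1}{b}\,\mathbb E\big[D_i^2\mid x_{F_i}=a\big]\le\frac{p-1}{b^2}\|D_i\|_2^2.$$

The same bound then holds for $\|D_i\|_p^2$, and (3) gives the second claim. $\square$

The log ratio $g=\log(P/Q)$ is bilocal. Its variance $\sigma^2=\operatorname{Var}_Q(g)$ does not involve the partition function of $P$. It is a sum of covariances, each depending on at most four of the sets $F_i$, so sum-product computes it in polynomial time.

We first bound the distance from below. Proposition 3 with $p=4$ and the Paley–Zygmund inequality give

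$$Q\big(|g|\ge\tfrac12\|g\|_2\big)\ge\tfrac9{16}(b/3)^4=b^4/144.$$

Since $\|g\|_2\ge\sigma$, on this event $|e^g-1|\ge1-e^{-\sigma/2}\ge\frac13\min\{1,\sigma\}$. Hence $\mathrm{TV}=\frac12\mathbb E|e^g-1|\ge\frac{b^4}{864}\min\{1,\sigma\}$.

For the upper bound, suppose that $\sigma\le b/11$, and set $f=g-\mathbb Eg$ and $W=e^f$. Then

$$\|W-1\|_2\le\sum_{k\ge1}\frac{\|f\|_{2k}^k}{k!}\le\sum_{k\ge1}\frac{(2k\sigma/b)^k}{k!}\le\sum_{k\ge1}\Big(\frac{2e\sigma}{b}\Big)^k\le\frac{11\sigma}{b}.$$

We have $P/Q=W/\mathbb EW$ and $\mathbb EW\ge1$. The standard deviation of $P/Q$ is therefore at most $11\sigma/b$, and so is $\mathrm{TV}$. When $\sigma>b/11$, the bound $\mathrm{TV}\le11\sigma/b$ is trivial.

When $\sigma\le b/11$, the two bounds show that the standard deviation of $P/Q$ is $O(b^{-5}\mathrm{TV})$. Draw $N$ independent copies $W_t$, with average $\bar W$, and return $\sum_t|W_t-\bar W|/(2N\bar W)$. This estimator is invariant under scaling, so we may assume that $\mathbb EW=1$. By Chebyshev's inequality, with probability at least $3/4$ both $\bar W-1$ and $\frac1{2N}\sum_t|W_t-1|-\mathrm{TV}$ are $O(b^{-5}\mathrm{TV}/\sqrt N)$. Replacing $1$ by $\bar W$ inside the absolute values changes the sum by at most $N|\bar W-1|$. We have proved our first main result.

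**Proposition 4** *For every pairwise $P$ and every $b$-balanced decomposable $Q$,*

$$\frac{b^4}{864}\min\{1,\sigma\}\le\mathrm{TV}\le\frac{11}{b}\min\{1,\sigma\}.$$

*For fixed $b$, the distance can therefore be approximated within a constant factor in deterministic polynomial time. If $\sigma\le b/11$, then $O(b^{-10}\varepsilon^{-2})$ samples from $Q$ give an $\varepsilon$-approximation.*

### 3.3 Models that overlap a forest

From here on, $Q\in\mathcal T(\Delta,\beta,H)$ and $P$ is an Ising model. Let $A$ be the difference of their coupling matrices and $a$ the difference of their fields, so that

$$P=Qe^h/Z,\qquad h(x)=\tfrac12x^\top Ax+a\cdot x,\qquad Z=\mathbb E_Qe^h.$$

We show that constant overlap forces $A$ to have bounded Frobenius norm once a bounded number of vertices is removed.

**Definition 5** *A packing of $A$ assigns a weight $0\le w_{ij}\le A_{ij}^2$ to each unordered pair so that every vertex has load $\sum_jw_{ij}\le1$. Its size is $\sum_{i<j}w_{ij}$.*

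**Proposition 6** *If $A$ has a packing of size $\nu>0$, then $1-\mathrm{TV}\le C_1\nu^{-1/17}$ for a constant $C_1$.*

*Proof.* We prove anticoncentration in three settings of increasing generality and then convert it into a bound on the overlap.

*Bilinear forms.* Let $B$ be a rectangular matrix. Suppose that weights $0\le w_{ij}\le B_{ij}^2$ have total $\nu$ and have all row and column sums at most one. Let $u,v$ be independent lazy vectors, and set $p=\Pr(|u^\top Bv|\le1)$. We claim that $\nu=O(p^{-4})$.

Put $M=4C_0^2/p^2$, and call $v$ *good* if $T(Bv)\le M$. By (4), the vectors that are not good contribute at most $p/2$ to $p$. So $v$ is good with probability at least $p/2$.

Let $\zeta_i=r_iG_i$, where the $r_i$ are Bernoulli with mean $\rho=1/(16M)$, the $G_i$ are standard normal, and all are independent. Fix a good $v$. Apply a union bound to the coordinates with $|(Bv)_i|>1$ and Chebyshev's inequality to the others. This gives

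$$\Pr\nolimits_\zeta(|\zeta^\top Bv|>1)\le\rho\,T(Bv)\le1/16.$$

By Markov's inequality, with probability at least $7/8$ over $\zeta$ we have $\Pr_v(|\zeta^\top Bv|>1\mid v\text{ good})\le1/2$. In that case $\Pr_v(|\zeta^\top Bv|\le1)\ge p/4$, and (4) gives

$$T(B^\top\zeta)\le4M.\tag{7}$$

We next bound $T(B^\top\zeta)$ from below. Given $r$, we can write $(B^\top\zeta)_j=s_jG'_j$, where $s_j^2=\sum_ir_iB_{ij}^2$ and each $G'_j$ is standard normal. Since $\Pr(|G'_j|<1/10)\le1/8$, Markov's inequality shows that with probability at least $3/4$ the indices with $|G'_j|\ge1/10$ carry at least half of $\sum_j\min\{1,s_j^2\}$. Then

$$T(B^\top\zeta)\ge\frac1{200}\sum_j\min\{1,s_j^2\}\ge\frac1{200}\sum_ir_i\sum_jw_{ij}.$$

The last double sum has mean $\rho\nu$ and variance at most $\rho\nu$. If $\rho\nu\ge16$, it is at least $\rho\nu/2$ with probability at least $3/4$. The three events then have a common outcome, and (7) yields $\rho\nu\le1600M$. In either case $\nu=O(M^2)$, which proves the claim.

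*The uniform cube.* Let $x$ be uniform, and let $\mathcal I$ be an interval of length one. Split the coordinates as $x=(y,z)$ so that at least half of the packing crosses the split, and let $B$ be the corresponding off-diagonal block of $A$. Take independent copies $y'$ and $z'$. By two applications of the Cauchy–Schwarz inequality, the four values $h(y,z)$, $h(y',z)$, $h(y,z')$ and $h(y',z')$ all lie in $\mathcal I$ with probability at least $\Pr(h\in\mathcal I)^4$. When they do, their second difference $(y-y')^\top B(z-z')$ has absolute value at most two. The vectors $(y-y')/2$ and $(z-z')/2$ are lazy. Hence $\Pr(h\in\mathcal I)=O(\nu^{-1/16})$, whatever the affine part of $h$.

*The forest.* Color the forest with $\Delta^2+1$ colors so that vertices within distance two get different colors. Some union $U$ of two color classes contains pairs of total weight $\nu_U\ge\nu/(\Delta^2+1)^2$. The components of the forest induced on $U$ have at most two vertices.

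Given the spins outside $U$, these components are independent, and each assignment to a component has probability at least $b_0^2$. We may therefore sample each component by drawing it uniformly with probability $b_0^2$, and from a residual law otherwise. Let $I$ be the union of the components drawn uniformly.

The weight of the pairs inside $I$ has mean at least $b_0^4\nu_U$. Its variance is at most $4\nu_U$, because the components met by a pair contain at most four vertices, each of load at most one. So this weight is $\Omega(\nu)$ except with probability $O(1/\nu)$. Given $I$ and all the other spins, $x_I$ is uniform. It follows that

$$q:=\sup_{\mathcal I}Q(h\in\mathcal I)=O(\nu^{-1/16}).$$

*The overlap.* With $g=h-\log Z$, we have $1-\mathrm{TV}=\mathbb E_Q\min\{1,e^g\}$ and $Q(g\ge j)\le e^{-j}$. Summing over unit intervals gives

$$1-\mathrm{TV}\le\sum_{j\ge0}qe^{-j}+\sum_{j\ge0}\min\{q,e^{-j}\}=O(q^{16/17}).\qquad\square$$

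### 3.4 Certification in subcritical families

Assume now that the family is subcritical. We construct an estimator of $Z$.

**Removing vertices.** Visit the pairs in any order, and give each the largest weight that keeps the collection a packing. Let $\nu\le n/2$ be the final size, and let $S$ be the set of vertices of load one. Then $|S|\le2\nu$. Moreover $w_{ij}=A_{ij}^2$ whenever $i,j\notin S$, so the block of $A$ outside $S$ has squared Frobenius norm at most $2\nu$.

We sum over the at most $4^\nu$ assignments to $S$. After conditioning on one of them and absorbing all linear terms into the fields, we must estimate

$$Z'=\mathbb E_{Q'}\exp\{\tfrac12x^\top A'x\},\qquad\|A'\|_F^2\le2\nu,$$

where $Q'$ is an Ising model on a subforest. Let $Q'_\lambda\propto Q'e^{\lambda\cdot x}$, and let $m(\lambda)$ be its mean. Each $Q'_\lambda$ can be normalized and sampled by sum-product, and each satisfies (6). In particular, $m$ is $\chi$-Lipschitz.

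**Separating the modes.** Put $\tau=1/(20\chi)$. Split the spectrum of $A'$ at $\pm\tau$ to write

$$A'=V^\top V+B,\qquad B=B_0-B_1,\qquad\|B_0\|\le\tau,\qquad B_1\succeq0.$$

The number $k$ of rows of $V$ and the rank of $B_1$ are at most $2\nu/\tau^2$, and $\operatorname{tr}B_1\le2\nu/\tau$.

Let $\mathcal Z$ be the set of integer points in $[-n,n]^k$. Since $|Vx|\le n$, the function $\Theta(x)=\sum_{z\in\mathcal Z}e^{-|Vx-z|^2/2}$ lies between $e^{-k/8}$ and $4^k$. We have the exact identity

$$Z'=\sum_{z\in\mathcal Z}\mathbb E_{Q'}\left[\frac{\exp\{\frac12x^\top Bx+z^\top Vx-\frac12|z|^2\}}{\Theta(x)}\right].\tag{8}$$

**Choosing a proposal.** Fix $z$. We find an approximate solution $\lambda$ of the mean field equation for the corresponding term, in the sense that

$$|r(\lambda)|\le1,\qquad r(\lambda)=V^\top z+Bm(\lambda)-\lambda.$$

An exact solution $\lambda^*$ exists by Brouwer's theorem. Let $\delta=1/(3+3\chi\sqrt{2\nu})$, and let $w$ run through a $\delta$-net of the ball of radius $n$ in the range of $B_1$. The net has $n^{O(1+\nu)}$ points.

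For each $w$, iterate the map $\lambda\mapsto V^\top z-w+B_0m(\lambda)$, starting from $V^\top z-w$. This map is a contraction with factor $1/20$. For the point $w$ nearest to $B_1m(\lambda^*)$, its fixed point is within $2\delta$ of $\lambda^*$, and $O(\log n)$ iterations come within $3\delta$ of $\lambda^*$. Since $r$ is $(1+\chi\sqrt{2\nu})$-Lipschitz, that iterate passes the test $|r(\lambda)|\le1$. We keep any iterate that passes.

**The second moment.** Estimate the $z$th term of (8) by importance sampling from $Q'_\lambda$. Write $\xi=x-m(\lambda)$, $r=r(\lambda)$ and $f(\xi)=\xi^\top B_0\xi+2r\cdot\xi$. The importance weight is

$$W\propto\Theta(x)^{-1}\exp\{\tfrac12f(\xi)-\tfrac12\xi^\top B_1\xi\}.$$

Using $B_1\succeq0$ in the numerator and Jensen's inequality in the denominator, we get

$$\frac{\mathbb EW^2}{(\mathbb EW)^2}\le e^{O(k)}\,e^{\chi\operatorname{tr}B_1}\,\mathbb E\,e^{f(\xi)-\mathbb Ef(\xi)}.\tag{9}$$

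To bound the last factor, let $Y=\xi+\sqrt{2\chi}\,G$, where $G$ is an independent standard normal vector. The function $|\xi|^2$ is affine on the cube, so the law of $x$ given $Y$ is $Q'_{\lambda'}$ for some $\lambda'$. By (6), the negative log density of $Y$ has Hessian

$$\frac{I}{2\chi}-\frac{\operatorname{Cov}(x\mid Y)}{4\chi^2}\succeq\frac I{4\chi}.$$

Also, $\mathbb E[f(Y)\mid\xi]-f(\xi)$ is constant. Jensen's inequality and (5) now give

$$\mathbb E\,e^{f(\xi)-\mathbb Ef(\xi)}\le\mathbb E\,e^{4\chi|\nabla f(Y)|^2}\le e^{32\chi}\,\mathbb E\,e^{32\chi|B_0Y|^2}.$$

By (6) again, $\mathbb Ee^{v\cdot Y}\le e^{3\chi|v|^2/2}$ for every $v$. With a further standard normal vector $G'$,

$$\mathbb E\,e^{32\chi|B_0Y|^2}=\mathbb E\,e^{8\sqrt\chi\,G'\cdot B_0Y}\le\mathbb E\,e^{96\chi^2|B_0G'|^2}=\det(I-192\chi^2B_0^2)^{-1/2}\le e^{384\chi^2\nu}.$$

The last step uses $192\chi^2\tau^2\le1/2$. Thus (9) is at most $e^{O(1+\nu)}$.

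**The algorithm.** Add the weights over all $z$ and all assignments to $S$, each multiplied by the known constant removed in conditioning. The sum is an unbiased estimator of $Z$. The weights are nonnegative, so the triangle inequality in $L^2$ shows that its relative second moment is also $e^{O(1+\nu)}$. Averaging independent copies gives $\hat Z$ with $\mathbb E|\hat Z/Z-1|\le\varepsilon/4$, in time $n^{O(1+\nu)}\varepsilon^{-2}$.

The weighted samples form a random measure with total mass $\hat Z$ and expectation $ZP$. Drawing one of them in proportion to its weight therefore gives a law within total variation $\mathbb E|\hat Z/Z-1|$ of $P$.

To approximate the distance, we distinguish three cases.

1. *$\sigma\le b/11$, where $b=b_0^4$.* Use Proposition 4.
2. *$C_1\nu^{-1/17}\le\varepsilon/2$.* Return $1$. This is correct by Proposition 6.
3. *Neither holds.* By Proposition 4, $\mathrm{TV}$ is at least a constant, so an additive error of order $\varepsilon$ suffices. We have $\mathrm{TV}=\mathbb E_Q(1-e^{h-\log Z})_+$. The integrand lies in $[0,1]$ and is $1$-Lipschitz in $\log Z$. Substitute $\hat Z$, computed with $\varepsilon$ reduced by a constant factor, and average over $O(\varepsilon^{-2})$ samples from $Q$.

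In the third case $\nu=O(\varepsilon^{-17})$, and in every case $\nu=O((1-\mathrm{TV})^{-17})$. This proves our second main result.

**Proposition 7** *Fix a subcritical family. Given $Q$ in the family and any Ising model $P$, an $\varepsilon$-approximation of $\mathrm{TV}$ can be computed in time*

$$n^{O(\eta^{-17})}\varepsilon^{-2},\qquad\eta=\max\{\varepsilon,1-\mathrm{TV}\}.$$

*This is a polynomial-time randomized approximation scheme, and it is fully polynomial when the overlap is bounded below. Moreover, in time $n^{O((1-\mathrm{TV})^{-17})}\varepsilon^{-2}$ one can $\varepsilon$-approximate the partition function of $P$ and sample from $P$ to within total variation $\varepsilon$.*

### 3.5 Hardness in supercritical families

In a supercritical tree, the sum of the leaves fluctuates much more without a field than with one. Very weak couplings between such sums can encode a hard problem at zero field and yet be negligible under a field. We use a second mode of $P$ to turn the field off.

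**Proposition 8** *Fix a supercritical family. There is a constant $\delta_H$, depending only on $H$ and tending to zero as $H\to\infty$, such that for every fixed $\varepsilon>0$ it is NP-hard to distinguish*

$$\mathrm{KL}(Q\|P)\le\delta_H\qquad\text{from}\qquad\mathrm{TV}\ge1-\varepsilon.$$

*Here $Q$ belongs to the family and $P$ is an Ising model of bounded width. In particular, $\mathrm{TV}$ has no polynomial-time randomized approximation scheme unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*Proof.* Take a graph with $k$ vertices and edge set $E$, and let

$$\mathrm{OPT}=\max_{s\in\{\pm1\}^k}\Big(-\sum_{ij\in E}s_is_j\Big)\in[0,k^2/2].$$

This is twice the maximum cut minus $|E|$. Given an integer $0\le K\le|E|$, it is thus NP-hard to distinguish $\mathrm{OPT}\ge K$ from $\mathrm{OPT}\le K-2$. We may assume that $k$ is large, and $o(1)$ refers to $k\to\infty$.

*The trees.* Take $k$ complete $d$-ary trees of depth $r$, with all couplings equal to $\beta$. Each has $N=d^r$ leaves. Let $M_i$ be the sum of the leaves of tree $i$. Let $Q_0$ and $Q_+$ be the models on this forest with all fields equal to $0$ and to $H$, respectively, and let $v_0$ and $v_+$ be the corresponding variances of $M_i$.

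Conditioning on the root gives $v_0\ge(d\theta)^{2r}=N(d\theta^2)^r$. Under $Q_+$, every $u_j$ in (2) is at least $H$, so every slope is at most

$$\theta_H=\frac{\sinh2\beta}{\cosh2\beta+\cosh2H}<\theta.$$

At most $d^s$ leaves lie at distance $2s$ from a given leaf. Hence $v_+\le N(r+1)\max\{1,d\theta_H^2\}^r$. Since $d\theta^2>\max\{1,d\theta_H^2\}$, we can choose $r=O(\log k)$ so that

$$\max\{N,v_+\}\le k^{-8}v_0.\tag{10}$$

Then $N$ is polynomial in $k$, and $\log(4N^3)\le k$.

*Making the sums act as spins.* Let $\pi$ be the law of $M_i$ under $Q_0$. It is symmetric and can be computed by dynamic programming. Define

$$\Gamma(\kappa)=\max_t\{\log\pi(t)+\kappa t^2\},\qquad\gamma=8k^3/v_0,$$

and let $t_j\ge0$ be a maximizer for $\kappa=j\gamma$.

We have $Q_0(M_i^2\ge v_0/2)\ge1/(2N^2)$, so some $t$ has $t^2\ge v_0/2$ and $\log\pi(t)\ge-k$. Consequently $j\gamma t_j^2\ge\Gamma(j\gamma)\ge j\gamma v_0/2-k$, which gives $v_0/4\le t_j^2\le N^2$ for all $j\ge1$. Because $(1+k^{-2})^{2k^3}>4N^2$, some $j\le2k^3$ satisfies $t_{j+1}^2\le(1+k^{-2})t_j^2$. Fix this $j$, and put $\kappa=j\gamma$, $t_*=t_j$ and $t_+=t_{j+1}$.

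Since $\Gamma(\kappa+\gamma)\le\Gamma(\kappa)+\gamma t_+^2$, every $t$ satisfies

$$\log\pi(t)+\kappa t^2\le\Gamma(\kappa)-\gamma(t^2-t_+^2)_+.\tag{11}$$

Now define

$$\Phi=\kappa\sum_iM_i^2-\frac\gamma k\sum_{ij\in E}M_iM_j,\qquad Z_0=\mathbb E_{Q_0}e^\Phi,\qquad D=\frac{\gamma t_*^2}k\ge2k^2.$$

Clipping the sums to $[-t_+,t_+]$ changes $M_iM_j$ by at most $(M_i^2-t_+^2)_++(M_j^2-t_+^2)_+$. Every degree is less than $k$, so the penalties in (11) pay for these changes. By multilinearity, the clipped edge term is at most $(\gamma/k)t_+^2\,\mathrm{OPT}\le D(\mathrm{OPT}+\frac12)$. The vector of sums takes at most $(N+1)^k\le e^{D/2}$ values. For a lower bound, take $M_i=\pm t_*$ according to a maximum cut. We obtain

$$D\cdot\mathrm{OPT}\le\log Z_0-k\Gamma(\kappa)\le D(\mathrm{OPT}+1).$$

With $c=k\Gamma(\kappa)+D(K-\frac12)$, it follows that

$$Z_0e^{-c}\ge e^{k^2}\ \text{ if }\mathrm{OPT}\ge K,\qquad Z_0e^{-c}\le e^{-k^2}\ \text{ if }\mathrm{OPT}\le K-2.\tag{12}$$

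*The same couplings under a field.* Let $\mu=\mathbb E_{Q_+}M_i$, and obtain $\tilde\Phi$ from $\Phi$ by replacing each $M_i$ with $M_i-\mu$. Then $\Phi-\tilde\Phi$ is affine, and $|\tilde\Phi|\le2\kappa\sum_i(M_i-\mu)^2$. We have $\kappa\le16k^6/v_0$. By Proposition 3 and (10), under $Q_+$ and for all $p\ge1$,

$$\|\tilde\Phi\|_p\le4p\kappa kv_+/b=O(p/k).$$

Expanding the exponential, and using the independence of the trees for the mean, we get

$$\mathbb E_{Q_+}e^{\tilde\Phi}\le1+o(1),\qquad\mathbb E_{Q_+}\tilde\Phi\ge0.\tag{13}$$

*The switch.* The function $\ell=\log(Q_0/Q_+)+\Phi-\tilde\Phi-c$ is affine and polynomially bounded, and

$$Q_+e^{\tilde\Phi+\ell}=Q_0e^{\Phi-c}.\tag{14}$$

Put $m=\tanh H$ and $J=H/m\ge1$. Let $L$ be the least odd integer with $L\ge k+\|\ell\|_\infty^2/m^2$. Add $L$ isolated spins $y$ with field $H$. Write $R$ for their law, $\bar y$ for their average, and $X=JL(\bar y-m)^2$. The instance is

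$$Q=Q_+\otimes R,\qquad P\propto Qe^h,\qquad h=\frac X2+\tilde\Phi(x)+\frac{m-\bar y}{2m}\,\ell(x).$$

The model $Q$ belongs to the family, and $P$ is an Ising model because $h$ is quadratic.

The width of $P$ is bounded. At a tree spin, $\tilde\Phi$ contributes $O(\kappa N)=o(1)$, and the coefficient of that spin in $\ell$ is $-H+o(1)$. At a switch spin, $X/2$ contributes at most $J+H$, and the last term of $h$ contributes at most $\|\ell\|_\infty/(2mL)\le1$.

Split $Z=\mathbb E_Qe^h$ as $Z_++Z_-$ according to the sign of $\bar y$. The last term of $h$ has absolute value at most $\sqrt X$. Moreover $R(y)e^{X/2}\propto e^{JL\bar y^2/2}$ is invariant under $y\mapsto-y$, and this substitution turns the last term of $h$ into $\ell-(m-\bar y)\ell/(2m)$. By (14), both ratios

$$\frac{Z_+}{\mathbb E_{Q_+}e^{\tilde\Phi}}\qquad\text{and}\qquad\frac{Z_-}{Z_0e^{-c}}\tag{15}$$

lie between the two values of $\mathbb E_R[\mathbf 1\{\bar y>0\}e^{X/2\pm\sqrt X}]$. The lower value is at least $e^{-1/2}/2\ge1/4$.

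To bound the upper value, let $I$ be the Cramér rate function of one switch spin. It satisfies $I(m)=I'(m)=0$, $I''(t)=1/(1-t^2)$ and $I(0)=\log\cosh H$. Since $I''$ increases on $[0,1)$, Taylor's formula shows that $I(t)/(t-m)^2$ increases there too. Thus, on $[0,1]$,

$$I(t)\ge\alpha J(t-m)^2,\qquad\alpha=\frac{\log\cosh H}{H\tanh H}.$$

Strict concavity of $\tanh$ gives $\alpha>1/2$, and $\alpha\to1$ as $H\to\infty$. The Chernoff and Markov inequalities bound $R(\bar y>0,\,X\ge s)$ by $2e^{-\alpha s}$ and by $J(1-m^2)/s$, respectively. The upper value is therefore at most

$$C_H=1+\int_0^\infty\Big(\frac{\mathrm d}{\mathrm ds}e^{s/2+\sqrt s}\Big)\min\Big\{2e^{-\alpha s},\frac{J(1-m^2)}s\Big\}\,\mathrm ds.$$

This constant is finite and independent of $L$. It tends to one as $H\to\infty$, by dominated convergence.

*The two cases.* By (13) and the independence of $x$ and $y$, we have $\mathbb E_Qh\ge0$. If $\mathrm{OPT}\le K-2$, then (12), (13) and (15) give

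$$\mathrm{KL}(Q\|P)=\log Z-\mathbb E_Qh\le\log C_H+o(1)\le\delta_H:=2\log C_H.$$

If $\mathrm{OPT}\ge K$, they give $P(\bar y>0)\le Z_+/Z_-=O(e^{-k^2})$. Since $Q(\bar y>0)\ge1-e^{-LI(0)}$, we have $\mathrm{TV}=1-o(1)$.

The construction takes polynomial time. Rounding the numbers $\log\pi(t)$ and the coefficients of $h$ to polynomially many bits perturbs these estimates by $o(1)$. Finally, the overlap in the first case is at least $\frac12e^{-\delta_H}$, so an approximation scheme would separate the two cases. $\square$

The partition function guarantee of Proposition 7 fails at the same threshold.

**Proposition 9** *For each supercritical family there is an $\eta>0$ with the following property. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates the partition function of an Ising model $P$ within a factor two, even when it is given a member of the family whose overlap with $P$ is at least $\eta$.*

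*Proof.* Approximating that partition function is equivalent to approximating $Z$. Treat $c$ in the preceding construction as a parameter. By (13) and (15),

$$\tfrac14Z_0e^{-c}\le Z\le C_H(2+Z_0e^{-c}).$$

Choose a constant $C_2$ with $e^{C_2-1}>48C_H$. As long as $c\ge\log Z_0-C_2$, the bound $\mathrm{KL}(Q\|P)\le\log Z$ keeps the overlap above a constant $\eta$.

Start from $c=k\Gamma(\kappa)+D(|E|+1)\ge\log Z_0$. Decrease $c$ in unit steps, running the algorithm with amplified success probability at each step, until the estimate of $Z$ exceeds $6C_H$. This cannot happen while $c\ge\log Z_0$. It must happen by the first value of $c$ that is at most $\log Z_0-C_2+1$. Polynomially many calls, all satisfying the promise, thus determine $\log Z_0$ to within $C_2$. By (12), this decides the maximum cut instance. $\square$

## 4 Counterexamples

Proposition 4 assumes that $Q$ is balanced and that $P$ is pairwise. If either assumption is dropped, no constant-factor approximation is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$, even for naive mean field. Both reductions start from the problem of deciding whether a graph on $k$ vertices has a clique of size $K$, where $2\le K\le k$.

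**Unbalanced $Q$.** For $z\in\{0,1\}^k$, let $e(z)$ count the non-edges inside the support of $z$, and put

$$f(z)=|z|(2|z|-2K+1)-3k^2e(z),\qquad P\propto e^{2kf},$$

where $|z|=\sum_iz_i$. This model is pairwise. If there is no $K$-clique, then $f(z)\le-1$ for all $z\ne0$, so $P(0)\to1$. If there is one, then $P(0)\le e^{-2k}$. The distance to the product distribution with $Q(z_i=1)=4^{-k}$ tends to zero in the first case and to one in the second.

**Potentials on four variables.** Let $Q$ be uniform on $k$ blocks of $L=2k^8$ spins, and let $z_i$ be the square of the average of block $i$. With $G$ the adjacency matrix of the graph, put

$$h=L^{3/2}\Big\{(K-1)z^\top Gz-(K-2)\Big(\sum_iz_i\Big)^2\Big\},\qquad P\propto Qe^h.$$

Then $h$ has degree four and $\mathbb E_Q|h|\le3k^3L^{-1/2}\to0$. If there is no $K$-clique, the theorem of Motzkin and Straus (1965) gives $z^\top Gz\le\frac{K-2}{K-1}(\sum_iz_i)^2$. Hence $h\le0$ and $\mathrm{KL}(Q\|P)\le\mathbb E_Q|h|\to0$. If there is a $K$-clique, taking $z$ to be its indicator shows that $Z\ge2^{-kL}e^{L^{3/2}}$. The overlap is then at most $Q(h>1)+e/Z\to0$.

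## 5 Conclusion

The error of a balanced decomposable approximation to a pairwise model can be computed within a constant factor without any inference in the original model. For Ising models approximated on forests, the Kesten–Stigum threshold separates the families in which this factor can be made arbitrarily close to one from those in which it cannot. The same threshold decides whether an approximation with constant overlap makes the partition function tractable. We have not treated the critical case $(\Delta-1)\tanh^2\beta=1$ or located the threshold for larger alphabets. Our running time also grows quickly as the overlap vanishes, and we do not know whether the subcritical scheme can be made fully polynomial in that regime.
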